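# Classification with Reject Option When Every Bayes Rule Is Linear: Two Labels Suffice and, Under LWE, One Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier with a reject option has two decision boundaries, and both move with the cost of rejection. We study distributions whose optimal boundaries are hyperplanes in a given feature space at every cost. The hyperplanes need not be parallel, and the law of the features is arbitrary. If each training observation carries two conditionally independent labels, the Bayes risk can be approached at all costs simultaneously in polynomial time, with no margin, norm or smoothness condition. With one label, no polynomial-time method can do this even at a single cost, provided that learning with errors (LWE) is hard. For statistical query algorithms with one label we prove an unconditional superpolynomial lower bound for noticeably improving on the rule that always rejects. Under LWE, no fixed number of labels lets a polynomial-time method attain a rate $n^{-a}$ with $a>1/4$ and polynomial dependence on the dimension, although $n^{-1/2}$ is statistically attainable.

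**Keywords:** classification, computational complexity, convex risk minimization, reject option, repeated labels

## 1. Introduction

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\{-1,1\}$, and write $\eta(X)=\mathbb P(Y=1\mid X)$. A rule $g:\mathcal X\to\{-1,0,1\}$ pays $1$ for a wrong sign and $d\in(0,1/2)$ for the answer $0$, which stands for rejection. Its risk $R_d(g)$ is smallest if it answers $1$ where $\eta>1-d$, answers $-1$ where $\eta<d$, and rejects elsewhere (Chow, 1970). We denote the minimum by $R_d^*$ and put $\Delta R_d(g)=R_d(g)-R_d^*$.

Fix a dictionary $f=(f_1,\dots,f_M)$ of rational-valued features with $f_1\equiv1$, and write $f_\lambda=\lambda\cdot f$. A *halfspace* is a set $\{f_\lambda>0\}$ or $\{f_\lambda\ge0\}$. If the two acceptance regions of a Bayes rule are halfspaces, empirical risk minimization has excess risk of order $\sqrt{M/n}$ by standard VC theory. The obstacle is computing the minimizer.

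Yuan and Wegkamp (2010) avoid this obstacle by minimizing a convex surrogate risk. They use the rule $C(f_\lambda;\delta)$, which rejects when $|f_\lambda|\le\delta$ and otherwise reports the sign of $f_\lambda$. Their bounds tend to zero when the minimizer of the surrogate risk is linear, which is much more than linearity of the decision boundaries. This leaves a basic question. If the Bayes rules are linear, can they be found efficiently?

The reject option suggests a natural form of this hypothesis, because one distribution is used at many costs. We call $P$ **linear at every cost** if, for each $d\in(0,1/2)$, some Bayes rule has acceptance regions $\{g=1\}$ and $\{g=-1\}$ that agree with halfspaces up to null sets. The halfspaces may turn as $d$ varies, and $\eta$ may be discontinuous.

We show that the answer depends on how many times each training observation is labeled. With one label the problem is intractable under a standard lattice assumption, whatever surrogate or other method is used. With two labels it can be solved in polynomial time. Thus the second label, which is not needed statistically, changes the computational complexity of the problem.

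Earlier distribution-free algorithms that reach the Bayes risk treat special cases with parallel boundaries. Blum, Frieze, Kannan and Vempala (1998) handle a halfspace with constant label noise. Kalai and Sastry (2009) and Kakade, Kalai, Kanade and Shamir (2011) handle $\eta=u(f_\lambda)$ for an unknown monotone Lipschitz $u$, with bounded features and coefficients. Boundaries that turn with the cost appear in econometrics as binary regression quantiles (Manski, 1985; Kordas, 2006), where they are estimated by nonconvex optimization.

When only the ordinary Bayes classifier is linear and the noise is bounded, one can efficiently approach the noise bound (Diakonikolas, Gouleakis and Tzamos, 2019). Approaching the Bayes risk is hard, both for statistical queries (Chen, Koehler, Moitra and Yau, 2020) and under subexponential hardness of LWE (Diakonikolas, Kane, Manurangsi and Ren, 2022). Those lower bounds constrain one level set of $\eta$, whereas ours must make all level sets linear. Conversely, we know of no earlier polynomial-time method for the present model with any bounded number of labels per observation.

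Several of our tools are borrowed. Johnson, Tarlow, Duvenaud and Maddison (2024) predict pairs of labels to measure a model's uncertainty about $\eta$, and Ahdritz, Gollakota, Gopalan, Peale and Wieder (2025) develop this idea further. Correcting a predictor along functions correlated with its residual is standard in boosting (Friedman, 2001). The normalization of Forster (2002) was applied to noisy halfspaces by Diakonikolas, Kane and Tzamos (2021). Our reduction uses the parallel-slab geometry of Bruna, Regev, Song and Tang (2021), and varies the spacing of the slabs as Diakonikolas et al. (2022) do. The new steps are identity (4), which turns a predictor's uncertainty into a halfspace problem, and Lemma 10, which confines all information about the label to one hidden hyperplane.

Section 2 gives the procedure for two labels and Section 3 the lower bounds for one. Section 4 concerns rates of convergence, and Section 5 treats other losses. The proofs are in Section 6.

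## 2. Learning from Two Labels

A *doubly labeled observation* is a triple $(X,Y,Y')$ in which $Y$ and $Y'$ are independent given $X$, and each equals $1$ with probability $\eta(X)$. For $\tau\in(0,1)$ and $H\subset\mathcal X$, define

$$\mathcal E_\tau(H)=\mathbb E\big[\,|\eta(X)-\tau|\;1\{X\in H\,\triangle\,\{\eta>\tau\}\}\big],\qquad \operatorname{app}(P)=\sup_{\tau\ne1/2}\ \inf_{H\text{ halfspace}}\mathcal E_\tau(H).$$

The distribution is linear at every cost exactly when each $\tau\neq1/2$ has a halfspace with $\mathcal E_\tau(H)=0$. In that case $\operatorname{app}(P)=0$.

**Theorem 1** *There are absolute constants $c_0,C_0>0$ and an algorithm with the following property. Let $\varepsilon,\gamma\in(0,1/2]$, and suppose that $P$ is linear at every cost or, more generally, that $\operatorname{app}(P)\le c_0\varepsilon^4/M^2$. From at most*

$$C_0\,(M/\varepsilon)^{10}\log\frac{M}{\varepsilon\gamma}$$

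*independent doubly labeled observations, the algorithm computes $\hat\eta:\mathcal X\to[0,1]$ such that, with probability at least $1-\gamma$,*

$$\mathbb E\,(\hat\eta(X)-\eta(X))^2\le\varepsilon^2. \tag{1}$$

*Computing and evaluating $\hat\eta$ take time polynomial in $M$, $1/\varepsilon$, $\log(1/\gamma)$ and the bit length of the feature vectors involved.*

The sample size does not depend on the magnitude or precision of the features, or on the coefficients of the halfspaces.

### 2.1 Excess Risk

Applying Corollary 12 of Yuan and Wegkamp (2010), their excess risk bound for least squares, to $2\hat\eta-1$ gives the following.

**Corollary 2** *If (1) holds, the rules $\hat g_d=C(2\hat\eta-1;1-2d)$ satisfy $\Delta R_d(\hat g_d)\le2\varepsilon$ for all $d\in(0,1/2)$.*

We can also return a rule described by just two linear functions.

**Corollary 3** *Let $P$ be linear at every cost. Given a rational $d$, one can find halfspaces $H_1,H_2$ such that, with probability at least $1-\gamma$, the rule $1_{H_1}+1_{H_2}-1$ has excess risk at most $\varepsilon$. The number of doubly labeled observations is polynomial in $M$, $1/\varepsilon$ and $\log(1/\gamma)$. The time is polynomial in these quantities and the bit length of the input.*

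### 2.2 Examples

For the least squares, exponential and logistic losses, $\eta$ is an increasing function of the minimizer of the surrogate risk. If any one of these minimizers is linear, then $P$ is linear at every cost. The procedure does not need to know which one.

Next, let $Y=1$ exactly when $f_\lambda(X)>f_{\lambda'}(X)W$, where $f_{\lambda'}>0$ and $W$ is independent of $X$ with an unknown law. In this heteroscedastic model $\eta$ is a nondecreasing function of $f_\lambda/f_{\lambda'}$. Its upper level sets are halfspaces, and in general they are not parallel.

More generally, let $Y=1$ exactly when a latent variable is positive, and suppose that every conditional quantile of this variable is linear in $f(X)$. The set where its $(1-\tau)$-quantile is positive is then a halfspace with $\mathcal E_\tau=0$.

### 2.3 The Procedure

Put $S=(1\{Y=1\},\,1\{Y=Y'=1\})$, so that $\mathbb E(S\mid X)=\mu:=(\eta,\eta^2)$. We descend on the convex risk $\mathbb E|S-p(X)|^2$ over functions $p=(p_1,p_2):\mathcal X\to[0,1]^2$. Up to an additive constant this risk is

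$$\Phi(p)=\mathbb E\,|\mu-p|^2 .$$

The function $v=p_2-p_1^2$ is the variance that the predictor assigns to $\eta$. We use two kinds of descent direction. The first is $c_*=(-2p_1,1)$. Its residual $\xi_*=c_*\cdot(S-p)$ satisfies

$$\mathbb E(\xi_*\mid X)=(\eta-p_1)^2-v, \tag{2}$$

so it detects a predictor that understates its error. For the second kind, fix $\tau\in(0,1)$ and let

$$U_\tau=\{p_1<\tau\le p_1+v/3\},\qquad b_\tau=\frac{\tau-p_1}{p_2-\tau^2},\qquad c_\tau=(1,b_\tau). \tag{3}$$

One may view $U_\tau$ as the region where the predictor cannot yet place $\eta$ relative to $\tau$. On this region,

$$p_2-\tau^2=v-(\tau-p_1)(\tau+p_1)\ge v/3\ge\tau-p_1>0,$$

so $0<b_\tau\le1$. By construction $c_\tau\cdot p=\tau+b_\tau\tau^2$. Hence the residual $\xi_\tau=c_\tau\cdot(S-p)$ satisfies $|\xi_\tau|\le2$ and

$$\mathbb E(\xi_\tau\mid X)=(\eta-\tau)\{1+b_\tau(\eta+\tau)\}\qquad\text{on }U_\tau. \tag{4}$$

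The factor in braces lies in $[1,3]$. Thus, *whatever the current predictor is, this residual has a conditional mean with the sign of $\eta-\tau$*. Under our hypothesis that sign is given by a halfspace. Geometrically, $p$ lies above the parabola traced by $\mu$, and the line through $p$ and $(\tau,\tau^2)$ crosses the arc $\{(t,t^2):0\le t\le1\}$ only once.

To exploit (4) without a margin we use a known algorithmic form of Forster's theorem.

**Lemma 4** (Diakonikolas, Kane and Tzamos, 2021; Diakonikolas, Tzamos and Kane, 2023) *Given nonzero rational vectors $x_1,\dots,x_N\in\mathbb R^M$, repetitions allowed, one can compute in polynomial time a subspace $L$ of dimension $k\ge1$ and an invertible linear map $A:L\to\mathbb R^k$ with these properties. At least $kN/M$ of the $x_i$ lie in $L$. For those points, put $z_i=Ax_i/|Ax_i|$. Then the average of $(w\cdot z_i)^2$ is at least $1/(2k)$ for every unit vector $w$.*

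If a randomized version is used, its failure probability can be made negligible by repetition.

**The search.** Given $N$ observations in $U_\tau$, with residuals $\xi_{\tau,i}$, and a number $\kappa>0$, apply Lemma 4 to $x_i=f(X_i)$. Compute a rational vector $\hat\psi$ within distance $1$ of $\psi=\sum_{x_i\in L}\xi_{\tau,i}z_i$. Examine the sets

$$\Gamma=\{x\in L:\ \pm\hat\psi\cdot Ax\ge t|Ax|\},$$

where $t$ ranges over the positive values of $|\hat\psi\cdot z_i|$. The search *succeeds* if one of them satisfies

$$\Big|\frac1N\sum_{i=1}^N\xi_{\tau,i}1\{x_i\in\Gamma\}\Big|\ge2\kappa. \tag{5}$$

**The main loop.** Start with $\hat\eta=0$. Run phases $V=1/2,1/4,\dots$, the last being the first with $V\le\varepsilon^2$. In each phase let $K$ be the smallest odd integer with $K\ge204M/V$, and set

$$\kappa=\frac1{32MK},\qquad N=\Big\lceil C_1\kappa^{-2}\Big(M^2+\log\frac M{\varepsilon\gamma}\Big)\Big\rceil ,$$

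where $C_1$ is a large absolute constant. Initialize $p=(\hat\eta,\hat\eta^2)$. Perform at most $2000\kappa^{-2}+1$ of the following rounds, each on $24N/V$ new observations.

1. If the average of $\xi_*$ is at least $3V/8$, add $(V/20)c_*$ to $p$.
2. Otherwise, consider each $\tau\in\{1/K,\dots,(K-1)/K\}$ for which at least $N$ observations fall in $U_\tau$, and run the search on the first $N$ of them. If any search succeeds, choose one. Add $\pm(\kappa/2)c_\tau$ to $p$ on $U_\tau\cap\{f\in\Gamma\}$, using the sign of the sum in (5).
3. If neither step made an update, end the phase. Otherwise clip both coordinates of $p$ to $[0,1]$ and round them to multiples of $\kappa^2V/800$.

At the end of the phase, set $\hat\eta=p_1$.

## 3. Hardness with One Label

A *polynomial-time method* is a randomized algorithm that runs in polynomial time and returns a rule that can be evaluated in polynomial time. The rule need not be linear.

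**Assumption (LWE).** Let $\chi$ be a centered Gaussian of standard deviation $2\sqrt m$, rounded to the nearest integer. Let $q=q(m)\ge m^2$ be any polynomially bounded sequence of primes, and draw $s\sim\chi^m$. No randomized polynomial-time algorithm distinguishes, with constant advantage, independent uniform elements of $\mathbb Z_q^{m+1}$ from independent pairs $(a,\zeta-a\cdot s\bmod q)$, where $a$ is uniform on $\mathbb Z_q^m$ and $\zeta\sim\chi$.

This assumption holds unless worst-case lattice problems can be approximated within polynomial factors in quantum polynomial time (Regev, 2009; Applebaum, Cash, Peikert and Sahai, 2009).

**Theorem 5** *Assume LWE, and fix a rational $d\in(0,1/2)$ and $c>0$. Consider dictionaries of integer features with at most $M$ bits, and distributions that are linear at every cost and have $\eta\in\{0,1/2,1\}$. No method that uses one label per observation and time polynomial in $M$ attains $\Delta R_d\le M^{-c}$ with probability $2/3$ on all of them.*

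*The same holds for distributions with $\eta\in\{1/2,3/4,1\}$ that have, at every cost, a Bayes rule of the form $C(f_\lambda;\delta)$ with $\lambda$ depending on the cost.*

The distributions in the first statement are statistically very easy. Labels are noiseless where one should classify and are fair coins where one should reject. In particular, $\eta$ stays away from $d$ and $1-d$, which is the strongest case of the margin condition used by Yuan and Wegkamp (2010).

For statistical query algorithms (Kearns, 1998) we obtain a larger gap with no hardness assumption. Such an algorithm adaptively chooses functions $F(X,Y)\in[-1,1]$ and receives their expectations up to an adversarial error, bounded by the tolerance.

**Theorem 6** *Fix $d\in(0,1/2)$. For every large $m$ there are a dictionary of size $M=\exp\{\Theta(\sqrt m\log^2m)\}$ and a finite family of distributions, each linear at every cost and with $R_d^*\le d/m$, such that the following holds. For any algorithm making at most $2^{m/20}$ queries of tolerance $2^{-m/20}$, there are a member of the family and valid answers for which, with probability $1-o(1)$, the returned rule has*

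$$R_d\ge d-2^{-m/20}.$$

Here $2^{m/20}=\exp\{\Omega(\log^2M/(\log\log M)^4)\}$. The Bayes rule classifies almost every observation without error, yet the algorithm gains almost nothing over always rejecting.

## 4. Rates of Convergence

Suppose that $P$ is linear at every cost. By Theorem 1 and Corollary 2, $n$ doubly labeled observations give, in polynomial time and with probability at least $1-1/n$,

$$\sup_d\Delta R_d(\hat g_d)=O\Big(M\Big(\frac{\log (Mn)}{n}\Big)^{1/10}\Big).$$

This is slower than the rate $\sqrt{M/n}$ of empirical risk minimization. Under LWE some loss in the exponent is unavoidable, even with more labels.

**Theorem 7** *Assume LWE. Fix a rational $d\in(0,1/2)$, an integer $r\ge2$, and numbers $c>0$ and $a>1/4$. Suppose that each of $n$ observations has $r$ conditionally independent labels. No method running in time polynomial in $M$ and $n$ guarantees $\Delta R_d\le M^cn^{-a}$, with probability $2/3$, for all distributions that are linear at every cost and have integer features of at most $M$ bits.*

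For every fixed $r\geq 2$, the best exponent attainable in polynomial time, with polynomial dependence on $M$, therefore lies between $1/10$ and $1/4$ under LWE. We have not determined its value.

## 5. Asymmetric Loss and Several Classes

The estimate in Theorem 1 does not depend on the loss, so it serves for other decision problems as well.

**Corollary 8** *Let $Y$ take $J$ values, and suppose that for each class the problem of that class against the rest is linear at every cost. From doubly labeled observations one can compute $\hat\eta_1,\dots,\hat\eta_J$ such that the following holds with probability at least $1-\gamma$. For every $[0,1]$-valued loss $\ell$ on a finite set of actions, the rule minimizing $\sum_j\hat\eta_j\ell(\cdot,j)$ has excess risk at most $\varepsilon$. The sample size and time are polynomial in $J$ and in the respective parameters of Theorem 1.*

For $J=2$ this includes unequal costs for the two kinds of error, under the same hypothesis of linearity at every cost. For larger $J$ it includes multiclass classification with a reject option.

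## 6. Proofs

In this section $c$ and $C$ denote positive absolute constants, except where $c$ is the exponent in Theorem 5 or 7. Total variation distance is written TV.

**Lemma 9** *Fix a phase, a predictor $p$ and a level $\tau$ with $P(U_\tau)>0$. Suppose that*

$$\mathbb P(|\eta-\tau|<1/K\mid U_\tau)\le\frac1{8M}$$

*and that some halfspace $H$ has $\mathcal E_\tau(H)\le\kappa P(U_\tau)/8$. On $N$ independent observations conditioned to lie in $U_\tau$, the search succeeds with probability at least $1-3e^{-c\kappa^2N}$.*

**Proof.** Write $\eta_i=\eta(X_i)$ and $W_i=|\eta_i-\tau|1\{X_i\in H\triangle\{\eta>\tau\}\}$. By Hoeffding's inequality, outside an event of probability $2e^{-c\kappa^2N}$,

$$\#\{i:|\eta_i-\tau|<1/K\}\le\frac N{4M},\qquad\sum_iW_i\le\frac{\kappa N}4 .$$

Condition on such $X_1,\dots,X_N$ and on $L,A$, which do not depend on their labels.

Since $f_1\equiv1$, a small change of intercept gives a linear function that is positive at the sample points in $H$ and negative at the others. Its restriction to $L$ is nonzero. There is thus a unit vector $w$ such that, for $x_i\in L$, the number $w\cdot z_i$ is positive if $X_i\in H$ and negative otherwise. By (4),

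$$\mathbb E(\xi_{\tau,i}\mid X_i)\,w\cdot z_i\ge|\eta_i-\tau|\,|w\cdot z_i|-4W_i .$$

Indeed, where $H$ agrees with $\{\eta>\tau\}$ the left side is at least $|\eta_i-\tau||w\cdot z_i|$, and elsewhere it is at least $-3W_i$.

Lemma 4 gives $\sum_{x_i\in L}(w\cdot z_i)^2\ge N/(2M)$. As $|w\cdot z_i|\le1$, the conditional mean of $w\cdot\psi$ is at least

$$\frac1K\Big(\frac N{2M}-\frac N{4M}\Big)-\kappa N=7\kappa N.$$

A further application of Hoeffding's inequality shows that $|\psi|\ge w\cdot\psi\ge6\kappa N$, except with probability $e^{-c\kappa^2N}$. The unit vector $\hat w=\hat\psi/|\hat\psi|$ then satisfies $\hat w\cdot\psi\ge|\psi|-2\ge5\kappa N$. Finally,

$$\hat w\cdot\psi=\int_0^1\sum_{x_i\in L}\xi_{\tau,i}\big(1\{\hat w\cdot z_i\ge t\}-1\{-\hat w\cdot z_i\ge t\}\big)\,dt .$$

For some $t>0$, one of the two sums therefore has absolute value at least $5\kappa N/2$. One of the sets examined by the search contains exactly the same sample points, so (5) holds. ∎

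**Proof of Theorem 1.** We show that a phase that starts with $\mathbb E(\hat\eta-\eta)^2\le2V$ ends with $\mathbb E(\hat\eta-\eta)^2\le V$. The starting condition holds in the first phase. In each round we condition on the past, so that $p$ is fixed.

*A useful level exists.* Suppose that $\mathbb Ev>V/2$. Where $v>0$, the interval $(p_1,p_1+v/3]$ lies in $(0,1)$, because $v\le2(1-p_1)$. It contains at least $Kv/3-1$ grid points. Also, at most two grid points are at distance less than $1/K$ from $\eta$. Summing over the grid gives

$$\sum_\tau\big\{P(U_\tau)-8M\,\mathbb P(|\eta-\tau|<1/K)\big\}\ge\frac{KV}6-1-16M\ge\frac{KV}{12}.$$

Some grid point $\tau^\circ$ therefore satisfies

$$P(U_{\tau^\circ})\ge V/12+8M\,\mathbb P(|\eta-\tau^\circ|<1/K).$$

Since $K$ is odd, $\tau^\circ\ne1/2$. Moreover $\kappa\ge cV/M^2$ and $V>\varepsilon^2/2$, so a small enough $c_0$ ensures $\operatorname{app}(P)<\kappa V/96$. Both hypotheses of Lemma 9 hold at $\tau^\circ$.

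*The sample is representative.* Consider the following events.

(a) The average of $\xi_*$ is within $V/8$ of $\mathbb E\xi_*$.

(b) Each $U_\tau$ of probability at least $V/12$ receives at least $N$ observations, and each of probability below $V/50$ receives fewer than $N$.

(c) In each search, every average in (5) is within $\kappa$ of $\mathbb E(\xi_\tau1\{f\in\Gamma\}\mid U_\tau)$.

(d) If $\mathbb Ev>V/2$ and the search at $\tau^\circ$ is run, it succeeds.

Hoeffding's and Chernoff's inequalities control (a) and (b), and Lemma 9 controls (d). For (c), each $\Gamma$ is the intersection of three sets defined by polynomial inequalities of degree at most two. All possible $\Gamma$ thus belong to one class of VC dimension $O(M^2)$. Since $|\xi_\tau|\le2$, the expected largest deviation over this class is at most $CM/\sqrt N$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). This is at most $\kappa/2$ for large $C_1$, and the bounded differences inequality applies.

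Altogether, (a)–(d) fail with probability at most $CKe^{-c\kappa^2N}$. Both $K$ and the total number of rounds are polynomial in $M/\varepsilon$. For large $C_1$, these events therefore hold in all rounds with probability at least $1-\gamma$. We assume this from now on.

*Every update makes progress.* If step 1 makes an update, then $\mathbb E\xi_*\ge V/4$. As $|c_*|^2\le5$, the potential $\Phi$ decreases by at least

$$2\cdot\frac V{20}\cdot\frac V4-5\Big(\frac V{20}\Big)^2=\frac{V^2}{80}\ge\frac{\kappa^2V}{100}.$$

If step 2 makes an update, the conditional expectation in (c) has the chosen sign and magnitude at least $\kappa$. As $|c_\tau|^2\le2$, the decrease is at least

$$P(U_\tau)\big(\kappa^2-\kappa^2/2\big)\ge\kappa^2V/100 .$$

Clipping does not increase $\Phi$, and rounding increases it by at most $\kappa^2V/200$. Each update thus gains at least $\kappa^2V/200$. At the start of the phase $\Phi\le5\,\mathbb E(\hat\eta-\eta)^2\le10V$. Hence there are at most $2000\kappa^{-2}$ updates, and the phase reaches a round with none.

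*The last round certifies accuracy.* In that round $\mathbb E\xi_*\le V/2$ by (a), and $\mathbb Ev\le V/2$ by (b) and (d). By (2), $\mathbb E(\eta-p_1)^2\le V$, as required.

*Resources.* A phase uses at most

$$C\kappa^{-4}V^{-1}\Big(M^2+\log\frac M{\varepsilon\gamma}\Big)\le C M^{10}V^{-5}\log\frac M{\varepsilon\gamma}$$

observations, and these bounds sum geometrically over the phases. The predictor is evaluated by replaying the stored updates. Membership in $\Gamma$ is decided in rational arithmetic after squaring, and rounding keeps the values of $p$ at $O(\log(M/\varepsilon))$ bits. The time is therefore polynomial. ∎

**Proof of Corollary 3.** The conditional risk of $g=1_{H_1}+1_{H_2}-1$ is at most

$$d+(1-d-\eta)1_{H_2}+(\eta-d)(1-1_{H_1}),$$

with equality outside $H_2\setminus H_1$. Subtracting the conditional Bayes risk gives

$$\Delta R_d(g)\le\mathcal E_d(H_1)+\mathcal E_{1-d}(H_2). \tag{6}$$

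Put $t=\varepsilon/6$ and $N_1=\lceil Ct^{-1}\{M\log(1/t)+\log(1/\gamma)\}\rceil$. Apply Theorem 1 with accuracy $t/\sqrt{2N_1}$ and failure probability $\gamma/4$. For $\tau\in\{d,1-d\}$, draw $N_1$ new points. Use linear programming to seek $\lambda$ with $f_\lambda\ge1$ at those points where $\hat\eta>\tau+t$, and $f_\lambda\le-1$ at those where $\hat\eta<\tau-t$.

By Markov's inequality, all the points satisfy $|\hat\eta-\eta|\le t$ with probability at least $1/2$. In that case a halfspace with $\mathcal E_\tau=0$ almost surely separates the two groups, and the program is feasible. Thus $\lceil\log_2(8/\gamma)\rceil$ independent attempts produce a solution except with probability $\gamma/8$.

Let $H=\{f_\lambda>0\}$. The VC bound for consistent hypotheses (Blumer, Ehrenfeucht, Haussler and Warmuth, 1989) shows that, except with total probability $\gamma/2$ over all attempts,

$$\mathbb P\big(|\hat\eta-\tau|>t,\ X\in H\triangle\{\hat\eta>\tau\}\big)\le t.$$

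At every other point of $H\triangle\{\eta>\tau\}$ we have $|\eta-\tau|\le t+|\hat\eta-\eta|$. Hence $\mathcal E_\tau(H)\le3t$, and (6) completes the proof. ∎

**The construction for the lower bounds.** Fix positive integers $m,T,D,G$ with $h:=D/G\le1/(12T)$. Let $\nu_0$ be uniform on $I=[-1/2,1/2)^{m+1}$, and let $e$ be the last coordinate vector. For $s\in\mathbb Z^m\setminus\{0\}$ write $\sigma=(s,1)$. Define $\nu_s$ on $I$ by drawing the first $m$ coordinates uniformly and choosing the last so that $\sigma\cdot u$ is an integer. Since $s\ne0$, the last coordinate is also marginally uniform.

Given inputs $u_1,\dots,u_T\in I$, independently draw a fair sign $Y$ and scales $\Lambda_1,\dots,\Lambda_T$ uniform on $[1,2]$. Output $Y$ and $X=(X^1,\dots,X^T)$, where

$$X^t=\operatorname{round}(G\Lambda_tu_t)+DYe . \tag{7}$$

Let $Q_0$ be the law of the output for independent inputs from $\nu_0$. For $\mathbf s=(s_1,\dots,s_T)$, let $Q_{\mathbf s}$ be its law for independent inputs $u_t\sim\nu_{s_t}$. The dictionary consists of all monomials of degree at most two in each block $X^t$, so $M=\binom{m+3}2^T$.

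The measure $\nu_s$ lives on parallel hyperplanes. Random scaling smears out all of them except the one through the origin, and only there can the small shift in (7) be read.

**Lemma 10** *Suppose that $s_t\ne0$ and $\|s_t\|_1+1\le D$ for every $t$.*

*(i) $Q_0$ is within TV distance $Th$ of a law $P_0$ under which $Y$ is a fair sign independent of $X$.*

*(ii) $Q_{\mathbf s}$ is within TV distance $(m+1)TDh$ of a law $P_{\mathbf s}$ that is linear at every cost, has $\eta\in\{0,1/2,1\}$, and satisfies*

$$P_{\mathbf s}(\eta=0)=P_{\mathbf s}(\eta=1),\qquad P_{\mathbf s}(\eta=1/2)\le\prod_t\Big(1-\frac1{3\|s_t\|_2}\Big).$$

*(iii) Moving the last coordinate of each $u_t\sim\nu_{s_t}$ by at most $\beta$ modulo one changes the output with probability at most $8TG\beta$.*

**Proof.** (i) Given $\Lambda_t$ and the other coordinates, the last coordinate of $G\Lambda_tu_t$ is uniform on an interval of length at least $G$. The two conditional laws of $X$ given $Y$ are thus within TV distance $2Th$. Replace both by their average.

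(ii) Let $J_t=\sigma_t\cdot u_t\in\mathbb Z$, and let $E$ be the event that every $J_t$ is nonzero. Define $P_{\mathbf s}$ by replacing the output label on $E$ with an independent fair sign.

We first check linearity. By (7), $Z_t:=\sigma_t\cdot X^t$ is within $D/2$ of $G\Lambda_tJ_t+DY$. If $J_t=0$, then $YZ_t\in[D/2,3D/2]$. If $J_t\ne0$, then $|Z_t|\ge G/2$. Consequently $\rho=\sum_tD/Z_t$ satisfies

$$|\rho|\le2Th\le1/6\ \text{ on }E,\qquad Y\rho\ge2/3-1/6=1/2\ \text{ off }E.$$

Under $P_{\mathbf s}$ we therefore have, almost surely,

$$\{\eta=1\}=\Big\{(3\rho-1)\prod_tZ_t^2>0\Big\},\qquad\{\eta>0\}=\Big\{(3\rho+1)\prod_tZ_t^2>0\Big\}, \tag{8}$$

and $\eta=1/2$ on $E$. Both expressions in (8) are polynomials of degree at most two in each block. Hence $P_{\mathbf s}$ is linear at every cost.

Let $u'$ denote the first $m$ coordinates of $u\sim\nu_s$. Up to a null set, $\sigma\cdot u=0$ exactly when $|s\cdot u'|<1/2$. The variable $s\cdot u'$ has a symmetric unimodal density and variance $\|s\|_2^2/12$. Chebyshev's inequality and unimodality give

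$$\mathbb P(|s\cdot u'|<1/2)\ge\frac{11}{12}\cdot\frac1{2\|s\|_2}\ge\frac1{3\|s\|_2}.$$

This bounds $\mathbb P(E)$ as claimed. The events $\eta=0$ and $\eta=1$ are equally likely because $Y$ is independent of $E$.

It remains to bound the distance. Fix an integer $j\ne0$, and consider the subprobability law of $z=\Lambda u$ on $\{\sigma\cdot u=j\}$. The map $z\mapsto(z',\sigma\cdot z)$ has determinant one, and $(z',\sigma\cdot z)=(\Lambda u',\Lambda j)$. The density of $z$ is therefore $|j|^{-1}\Lambda^{-m}$, with $\Lambda=\sigma\cdot z/j$, on a convex truncated cone.

On each line parallel to $e$, this density is monotone on an interval and zero elsewhere. On its support, $\max(1,2\|z'\|_\infty)\le\Lambda\le2$. Its variation along the line is thus at most $2\max(1,2\|z'\|_\infty)^{-m}$. Translation by $2he$ changes the density in $L_1$ by at most

$$4h\int_{[-1,1]^m}\max(1,2\|z'\|_\infty)^{-m}\,dz'=4h(1+m\log2)\le4h(m+1).$$

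There are at most $D$ possible nonzero values of $j$. Sum over these values and over the $T$ independent blocks, and note that scaling and rounding cannot increase $L_1$ distance. The subprobability laws of $X$ on $E$, given $Y=1$ and given $Y=-1$, then differ in $L_1$ by at most $4(m+1)TDh$. The distance $\mathrm{TV}(P_{\mathbf s},Q_{\mathbf s})$ is one quarter of that difference.

(iii) Given $\Lambda_t$, the rounded last coordinate has at most $2G+2$ discontinuities as a function on the circle. A uniform point is within $\beta$ of one of them with probability at most $8G\beta$. Sum over $t$. ∎

**Proof of Theorem 5.** Take $T=1$, $D=m^2+1$ and $\pi=1/(3m^2)$. With probability $1-o(1)$, the LWE secret $s$ is nonzero, and its coordinates and any polynomial number of errors are at most $m$ in absolute value. Lemma 10 then applies, and $P_s(\eta\ne1/2)\ge\pi$.

Represent a sample from $\mathbb Z_q^{m+1}$ by integers of absolute value below $q/2$. Add an independent draw from $\nu_0$ and divide by $q$, obtaining $u\in I$. For a uniform sample, $u\sim\nu_0$. For an LWE sample, $u'$ is uniform and $\sigma\cdot u$ is within $2D/q$ of an integer. In the latter case $u$ is a draw from $\nu_s$ whose last coordinate has been moved by at most $\beta=2D/q$ modulo one.

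Feed these points to (7). Given any polynomial bound on the number of observations, choose first $G$ and then $q$ to be polynomially large. By Lemma 10, the whole output sample is then within TV distance $o(1)$ of an independent sample from $P_0$ in the uniform case, and from $P_s$ in the LWE case. Generating the continuous variables to $m$ bits adds only $o(1)$ to this distance. The features have $O(\log m)$ bits.

Suppose that the method in the theorem exists. Pad the dictionary with zero features until $M^{-c}\le d\pi/2$. The size $M$ remains polynomial in $m$. Under $P_s$ the Bayes risk is at most $d(1-\pi)$, so with probability $2/3$ the method returns a rule of risk at most $d-d\pi/2$. Under $P_0$ every rule has risk at least $d$.

Run the method and evaluate its rule on $\lceil m/(d\pi)^2\rceil$ new observations. Any computation that exceeds its time bound is stopped and counted as a rejection. Comparing the average loss with $d-d\pi/4$ distinguishes the two cases with advantage $2/3-o(1)$, contradicting LWE.

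For the second statement, turn each negative label into a positive one with probability $1/2$. The new regression function is $(1+\eta)/2$. At every cost, a Bayes rule answers $1$ on one of the two sets in (8) and rejects elsewhere. Write that set as $\{f_\lambda>0\}$. The support is finite, so this rule equals $C(\delta+tf_\lambda;\delta)$ for small $t>0$.

In the uniform case every rule now has risk at least $\min(d,1/4)$. In the LWE case the Bayes risk is smaller by at least $\{\min(d,1/4)-d/2\}\pi$, which is positive. The same test applies with this gap. ∎

**Proof of Theorem 6.** Take

$$T=\lceil3\sqrt m\log m\rceil,\qquad D=m+1,\qquad G=\lceil2^{m/6}\rceil,\qquad\beta=2^{-m/3},$$

and draw $s_1,\dots,s_T$ independently and uniformly from $\{-1,1\}^m$. The dictionary has the stated size, and Lemma 10 gives $R_d^*\le d/m$ under each $P_{\mathbf s}$.

Move the last coordinate of $u\sim\nu_s$, modulo one, by an independent uniform variable on $[-\beta,\beta]$. The resulting density on $I$ is

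$$\varphi_s(u)=(2\beta)^{-1}1\{\operatorname{dist}(\sigma\cdot u,\mathbb Z)\le\beta\}.$$

Distinct secrets give linearly independent integer vectors $\sigma$. Under $\nu_0$, the variables $\sigma\cdot u$ modulo one are therefore pairwise independent. The functions $\varphi_s-1$ are orthogonal in $L_2(\nu_0)$ and have squared norm at most $1/(2\beta)$. For any $|F|\le1$, Bessel's inequality yields

$$\mathbb E_s\Big|\int F(\varphi_s-1)\,d\nu_0\Big|\le(2\beta\,2^m)^{-1/2}.$$

Now fix a query $F(X,Y)$, and replace the $T$ uniform inputs by these perturbed inputs one at a time. At step $t$, integrating out everything except $u_t$ leaves a function bounded by one that does not depend on $s_t$. The last display and the three parts of Lemma 10 give

$$\mathbb E_{\mathbf s}|P_{\mathbf s}F-P_0F|=O(m^42^{-m/6}). \tag{9}$$

Fix the algorithm's random choices and answer every query with its expectation under $P_0$. The queries and the final rule then do not depend on $\mathbf s$. Regard the loss of that rule as one more query. By (9), Markov's inequality and a union bound, all these expectations are within $2^{-m/20}$ of their values under $P_{\mathbf s}$, except with probability $O(m^42^{m/10-m/6})=o(1)$.

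Outside this event the answers are valid for $P_{\mathbf s}$, and the rule has risk at least $d-2^{-m/20}$. On the exceptional event, let the oracle replace any invalid answer by the exact one. Averaging over the algorithm's random choices gives a fixed $\mathbf s$ with the required property. ∎

**Proof of Theorem 7.** Use the simulation in the proof of Theorem 5, without padding. Put $\tau=1-d$ and $\theta=c_1n^{-1/4}$, where $n$ is a fourth power and $c_1$ is a small rational constant depending on $d$ and $r$. Let $B_t$ be the law of $r$ independent labels with success probability $t$. Replace each simulated label $Y$ by a vector drawn from

$$\tilde B_Y=B_\tau+\frac Y2(B_{\tau+\theta}-B_{\tau-\theta}).$$

For small $c_1$ this is a probability distribution.

Let $P_s'$ have the same law of $X$ as $P_s$ and the regression function $\tau+\theta(2\eta-1)$. By (8), it is linear at every cost. Its Bayes risk is at most $d-\theta\pi/2$.

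Where $\eta=1/2$, the new label vector has exactly the law $B_\tau$. Elsewhere its law is $\tilde B_{\pm1}$, and

$$\tilde B_{\pm1}-B_{\tau\pm\theta}=B_\tau-\tfrac12(B_{\tau+\theta}+B_{\tau-\theta})=O(\theta^2)$$

at each outcome. All outcome probabilities are bounded below by a constant depending on $d$ and $r$. The Kullback–Leibler divergence per observation is thus $O(\theta^4)$. By Pinsker's inequality, for small $c_1$ the training sample is within TV distance $1/10+o(1)$ of $n$ observations from $P_s'$ with $r$ labels each.

Since $a>1/4$, we can choose $n$ polynomial in $m$ with $M^cn^{-a}\le\theta\pi/4$. In the LWE case, the supposed method then returns a rule whose $P_s'$-risk is at most $d-\theta\pi/4$, with probability at least $2/3-1/10-o(1)$.

Test this rule on new observations, using only the first label of each. Under $\tilde B_Y$ that label has success probability exactly $\tau+Y\theta$, so in the LWE case the test estimates the $P_s'$-risk. Under $P_0$ the label is independent of $X$ with success probability $1-d$, and every rule has risk at least $d$. Polynomially many test observations distinguish the two cases, contradicting LWE. ∎

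**Proof of Corollary 8.** Apply Theorem 1 to each class against the rest, with accuracy $\varepsilon/(2J)$ and failure probability $\gamma/J$. Write $\eta_j=\mathbb P(Y=j\mid X)$. For every action, the estimated and true conditional risks differ by at most $\sum_j|\hat\eta_j-\eta_j|$. The excess risk is therefore at most $2\sum_j\mathbb E|\hat\eta_j-\eta_j|\le\varepsilon$. ∎
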